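# The Statistical Cost of Positivity Constraints in Convergent Expectation Propagation with Spike-and-slab Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The provably convergent expectation propagation algorithm (PC-EP) for spike-and-slab regression minimizes an energy function under positivity constraints on its precision parameters. We show that these constraints limit its accuracy. Let $k$ of the $d$ coefficients be non-zero on average and let $L=\log(d/k)$. Suppose that $1\ll L\ll k$, that the slab variance in noise units satisfies $L\ll v_s\ll L^3$, and that the constraint level is at most half the slab precision. For orthonormal designs, where unconstrained EP is exact, every rule that returns a stationary point of the constrained energy has at least $4-o(1)$ times the Bayes risk. The constant 4 is attained. The same lower bound on the risk holds for restricted isometry designs, including random designs with $n\gg kL^7$ rows, among stationary points with in-sample loss at most $kL^2$. PC-EP itself can do much worse. On orthonormal designs and from a diffuse starting point, its risk exceeds $0.15\,d$ after any number of iterations, while the Bayes risk is $O(kL)$.

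## 1 Introduction

Expectation propagation (EP) approximates a posterior distribution by replacing its non-Gaussian factors with Gaussian ones, called sites [1]. The usual EP updates can oscillate. Double loop algorithms avoid this by descending on an energy function [2, 3].

Hernández-Lobato and Hernández-Lobato [4] adapted the double loop to the linear regression model with spike-and-slab priors (LRMSSP). Their method, PC-EP, requires the site and cavity precisions to be positive, and they use this requirement to bound the energy from below. In their experiments PC-EP is about as accurate as regular EP run under the same constraints, whenever the latter converges. They suggest accelerating it with the method of [5].

We ask how accurate any method based on this constrained energy can be, and we obtain two answers.

The first concerns all stationary points, so it does not depend on the optimizer or on the initialization. For orthonormal designs in the sparse regime of the abstract, the best achievable risk is asymptotically **four times** the Bayes risk (Theorems 1 and 2). The lower bound extends to restricted isometry designs with far fewer rows than columns, apart from stationary points whose in-sample loss is already too large by a logarithmic factor. Unconstrained EP does not pay this price when the columns are orthonormal or sufficiently incoherent (Proposition 3).

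The second answer concerns the iterates. Take an orthonormal design, a wide slab and a diffuse starting point. Then PC-EP never discards a coefficient whose least squares estimate exceeds two standard errors by a fixed margin, however small the prior inclusion probability is (Theorem 4). In the sparse regime its risk is at least a constant times $d/(k\log(d/k))$ times the Bayes risk.

Constraining or clipping precisions is common practice in EP [6, 7, 8], where it is treated as a numerical safeguard. Error bounds such as those of [9] concern unconstrained EP with log-concave factors. We know of no earlier lower bound on the risk caused by the constraints of [4]. The threshold rule in Theorem 4 is the one associated with the normal–Jeffreys prior [10]. What is new is that it arises from PC-EP.

## 2 The Regression Model and the Constrained Energy

Let $y=Xw+\xi$, where $X$ is $n\times d$ and $\xi\sim\mathcal N(0,\sigma^2I)$. Under the prior, the coefficients are independent with law
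$$f(w)=p_s\,\mathcal N(w|0,v_s)+(1-p_s)\,\delta_0(w).$$
We assume that the columns $x_1,\dots,x_d$ of $X$ have unit norm. We measure $w$ and $y$ in units of $\sigma$, so that $\sigma=1$. Write
$$H=X^TX,\qquad k=p_sd,\qquad L=\log(1/p_s),\qquad \rho=p_s/(1-p_s).$$

The energy depends on natural parameters $v=(v_1,v_2)$, $\tilde v$ and $\hat v$ with $v=\tilde v+\hat v$:
$$E(v,\hat v,\tilde v)=-\log Z(\tilde v)-\log\hat Z(\hat v)+\log\tilde Z(v).\tag{1}$$
Put $G_v(w)=\prod_i\exp(v_{1i}w_i-v_{2i}w_i^2/2)$. Then $Z(\tilde v)$, $\hat Z(\hat v)$ and $\tilde Z(v)$ are the integrals of $\mathcal N(y|Xw,I)G_{\tilde v}(w)$, of $G_{\hat v}(w)\prod_if(w_i)$ and of $G_v(w)$, respectively. PC-EP minimizes over $v$ the maximum of (1) over $(\hat v,\tilde v)$, subject to
$$\tilde v_{2i}\ge\varepsilon,\qquad \hat v_{2i}\ge\varepsilon,\qquad v_{2i}\ge3\varepsilon.\tag{2}$$

Boundedness alone does not require (2). For any $v$ with positive $v_2$, the choice $\hat v=0$ gives $\hat Z=1$ and $Z(v)\le(2\pi)^{-n/2}\tilde Z(v)$. The unconstrained supremum is therefore at least $\frac n2\log 2\pi$.

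The posterior approximation is $\mathcal Q=\mathcal N(m,\Sigma)$, where
$$\Sigma=(H+\operatorname{diag}\tilde v_2)^{-1},\qquad m=\Sigma(\tilde v_1+X^Ty),\qquad c_i:=\Sigma_{ii}.\tag{3}$$
We abbreviate $h_i=\hat v_{1i}$ and $b_i=\hat v_{2i}$. The tilted distribution is proportional to $f(w)e^{hw-bw^2/2}$. Put $\kappa=b+1/v_s$ and $z=h/\sqrt\kappa$. Its slab weight $q$, odds $\omega$, mean $\mu(h,b)$ and variance $s(h,b)$ are
$$\omega=\frac q{1-q}=\frac{\rho\,e^{z^2/2}}{\sqrt{\kappa v_s}},\qquad \mu=\frac{qz}{\sqrt\kappa},\qquad s=\frac{q\,[1+(1-q)z^2]}{\kappa}=\frac q\kappa+\frac{\mu^2}\omega.\tag{4}$$
The function $\mu$ is odd and increasing in $h$, since $\partial_h\mu=s$.

The first step of PC-EP maximizes (1) for fixed $v$. After eliminating $\hat v$, this is a strictly concave problem in $\tilde v$. Its derivative in $\tilde v_{1i}$ is $\mu_i-m_i$. When this vanishes, its derivative in $\tilde v_{2i}$ is $(c_i-s_i)/2$. So a feasible point is the maximizer if and only if, for all $i$,
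$$m_i=\mu_i,\qquad \tilde v_{2i}>\varepsilon\Rightarrow s_i\le c_i,\qquad b_i>\varepsilon\Rightarrow c_i\le s_i.\tag{5}$$
The second step [4, Section 3.2] uses the tilted variance when $\tilde v_{2i}=\varepsilon$ and the variance under $\mathcal Q$ otherwise. By (5), it is
$$v_{2i}\leftarrow\max\{3\varepsilon,\;1/\max(c_i,s_i)\},\qquad v_{1i}\leftarrow m_iv_{2i}.\tag{6}$$
A *stationary point* is a feasible point that satisfies (5) and is left unchanged by (6). These are the first-order conditions of the constrained problem, so all its local minima and saddle points are included. A fixed point of *unconstrained EP* ignores (2) and satisfies $\Sigma\succ0$, $m_i=\mu_i$, $c_i=s_i=1/v_{2i}$ and $v_{1i}=m_iv_{2i}$.

Our benchmark is the standard oracle that estimates each coefficient knowing all the others. Let
$$r_i=w_i+x_i^T\xi,\qquad \eta_i=\mu(r_i,1).$$
Given $y$ and $(w_j)_{j\ne i}$, the law of $w_i$ is the tilted distribution with $(h,b)=(r_i,1)$. Hence, when $w$ is drawn from the prior, every estimator $m(y)$ satisfies
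$$\mathbb E\|m-w\|^2=B+\mathbb E\|m-\eta\|^2,\qquad B:=d\;\mathbb E\,s(r_1,1).\tag{7}$$
If $H=I$, then $r=X^Ty$, $\eta$ is the posterior mean and $B$ is the Bayes risk. In that case the only fixed point of unconstrained EP has $(h_i,b_i)=(r_i,1)$, so its means and variances are exact.

Let $\varphi$ and $\psi$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(0,1+v_s)$, and let $\bar\Phi$ be the standard normal tail. Put $\kappa_1=1+1/v_s$. At $(h,b)=(r,1)$ the odds are $\omega_1(r)=\rho\psi(r)/\varphi(r)$. Writing $q_1(r)$ for the corresponding slab weight, (4) gives
$$B=\frac k{\kappa_1}+\frac k{\kappa_1^2}\int(1-q_1(r))\,r^2\psi(r)\,dr.\tag{8}$$

## 3 Lower Bounds for PC-EP in the LRMSSP

Limits are taken along a sequence of problems, $a\ll b$ means $a/b\to0$, and $C$ denotes absolute constants. In Sections 3.1–3.3 we assume that
$$L\to\infty,\qquad k/L\to\infty,\qquad L\le v_s\le L^3,\qquad 0<\varepsilon\le1/(2v_s),\tag{9}$$
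and statements hold for large $L$. Define $\tau>0$ and $N$ by
$$\tau^2\omega_1(\tau)=1,\qquad N=2k\tau\psi(\tau).$$
Then $\tau^2\sim2L$ and $\psi(\tau)\asymp v_s^{-1/2}$, so $k/(CL)\le N\le Ck$. Since $\varphi(\tau)=\rho\tau^2\psi(\tau)$, Mills' ratio gives, for fixed real $x$,
$$2d\,\bar\Phi(\tau+x/\tau)\sim e^{-x}N.\tag{10}$$
Put $\tau_+=\tau+10\log L/\tau$. For $|r|\ge\tau_+$,
$$(1-q_1(r))\,r^2\le\tau^2r^2e^{-(r^2-\tau^2)/(2\kappa_1)}\le L^{-7}.\tag{11}$$
Also $q_1\le\tau^{-2}$ on $[-\tau,\tau]$, and the range $\tau<|r|<\tau_+$ contributes $o(\tau^3\psi(\tau))$ to the integral in (8). Therefore
$$B\sim k\Big[1+\int_{-\tau}^{\tau}r^2\psi(r)\,dr\Big]=O(kL).$$
If $L\ll v_s\ll L^3$, then $\psi\sim\psi(\tau)$ uniformly on $[-\tau,\tau]$ and $\tau^3\psi(\tau)\to\infty$. In that case
$$B\sim N\tau^2/3.\tag{12}$$

The mechanism behind the lower bound is as follows. Near $|r|=\tau$ the exact posterior variance rises above the noise variance, which would require a negative site precision. We show that the constrained mean then jumps to almost $r$. But the posterior odds at $\tau$ are only $1/\tau^2$, so the jump comes too early. It affects about $N$ zero coefficients, at a cost of $\tau^2$ each.

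For non-orthogonal designs we use the restricted isometry property [11] in the form
$$\|H_{SS}-I\|\le\delta\quad\text{for all }|S|\le30kL^2,\qquad \delta=o(L^{-2}).\tag{13}$$
Suppose that the columns are independent and uniform on the unit sphere. Then $\|H_{SS}-I\|\le\delta$ for all $|S|\le K$ with probability at least $1-2e^{-\delta^2n/C}$, provided that $n\ge C\delta^{-2}K\log(ed/K)$ [12, Theorem 5.65]. So (13) holds with probability tending to one when $n\gg kL^7$.

### 3.1 Structure of the Stationary Points

Let $g=X^T(y-Xm)$. From (3) and $H_{ii}=1$, positive site precisions satisfy
$$1/(1+\tilde v_{2i})\le c_i\le1/\tilde v_{2i}.\tag{14}$$

**Lemma 1.** *At a stationary point, $g_i=h_i-b_im_i$ and $0<b_i\le1$. Moreover, $b_i\le2\varepsilon$ or $b_is_i\le1$.*

*Proof.* By (3), $g_i=\tilde v_{2i}m_i-\tilde v_{1i}$. This equals $h_i-b_im_i$ because $v_{1i}=m_iv_{2i}$. If $v_{2i}=3\varepsilon$, then $b_i\le2\varepsilon$. Otherwise (6) gives $b_i<v_{2i}\le1/s_i$. It also gives $v_{2i}\le1/c_i\le1+\tilde v_{2i}$, so $b_i\le1$. ∎

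The next lemma describes the jump. At a stationary point, the quantity $\zeta$ below equals $m_i+g_i$.

**Lemma 2.** *Fix $\theta>0$. Let $0<b\le1$, and suppose that $b\le2\varepsilon$ or $b\,s(h,b)\le1$. Put $\zeta=h+(1-b)\mu(h,b)$. If $|\zeta|\ge\tau+\theta/\tau$, then $|\mu|\ge(1-CL^{-1/4})|\zeta|$.*

*Proof.* By symmetry let $h>0$. From (4),
$$\zeta-\mu=(1-q)z\sqrt\kappa+\mu/v_s .$$
Thus $0\le\mu\le\zeta$. Since $v_s\ge L$, it suffices to prove that $(1-q)z\sqrt\kappa\le C\tau L^{-1/4}$.

*Case 1: $b<L^{-1/2}$.* Here $\kappa\le2L^{-1/2}$, which settles the case $z\le2\tau$. If $z>2\tau$, then $(1-q)z\le\rho^{-1}\sqrt{v_s}\,ze^{-z^2/2}\le1$.

In the remaining cases $b\ge L^{-1/2}>2\varepsilon$. Then $bs\le1$, and so
$$q(1-q)z^2\le\kappa/b\le1+L^{-1/2}.\tag{15}$$

*Case 2: $q>1/2$.* Since $\omega>1$ and $\kappa v_s\ge1$, we have $z^2\ge2\log(1/\rho)\ge L$. By (15), $(1-q)z\le4/z\le1$. This suffices because $\kappa\le2$.

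*Case 3: $q\le1/2$.* We show that this case cannot occur. If $z>\tau/2$, then (15) gives $qz\le4/z\le8/\tau$. If $z\le\tau/2$, the same bound follows from $q\le\rho e^{\tau^2/8}$. Hence $\mu\le8L^{1/4}/\tau$.

Next we claim that $z^2\le\tau^2/\kappa_1+o(1)$, uniformly in $(h,b)$. If $z^2\ge\tau^2/\kappa_1$, then (15) gives $q=O(1/L)$ and
$$\omega\le(1+o(1))\tau^{-2}=(1+o(1))\,\omega_1(\tau).$$
Since $\kappa\le\kappa_1$, (4) gives $\omega/\omega_1(\tau)\ge\exp\{(z^2-\tau^2/\kappa_1)/2\}$. The claim follows.

Finally, $\sqrt{\kappa/\kappa_1}\le1-(1-b)/4$. Using $h=z\sqrt\kappa$, we obtain
$$\zeta\le\tau+o(1/\tau)-(1-b)\big(\tau/4-8L^{1/4}/\tau\big)<\tau+\theta/\tau,$$
which contradicts the hypothesis. ∎

The vector $m$ is generally dense, so (13) does not apply to it directly. The next lemma shows that its effective sparsity is controlled by $D=\operatorname{tr}(X\Sigma X^T)$.

**Lemma 3.** *Assume (13). At a stationary point with $D\le kL^2$, there is a set $J$ with $|J|\le20D$ such that $|m_i|\le1$ for $i\notin J$ and $\sum_{i\notin J}|m_i|\le2D$.*

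*Proof.* Let $M=X\Sigma X^T$ and $J=\{i:x_i^TMx_i>1/10\}$. Every $J'\subseteq J$ with $|J'|\le30kL^2$ satisfies
$$|J'|/10\le\operatorname{tr}(MX_{J'}X_{J'}^T)\le2D.$$
Hence $|J|\le20D$.

Put $D_i=1-\tilde v_{2i}c_i=(\Sigma H)_{ii}$. Then $\sum_iD_i=D$, and (14) gives $0\le D_i\le1/(1+\tilde v_{2i})$. With $V=\operatorname{diag}\tilde v_2$ we have $H-H\Sigma H=V-V\Sigma V$. The diagonal of this identity reads
$$1-x_i^TMx_i=\tilde v_{2i}D_i .$$

Let $i\notin J$. Then $\tilde v_{2i}D_i\ge9/10$, which forces $\tilde v_{2i}\ge9>\varepsilon$. By (5) and (14),
$$s_i\le c_i\le1/\tilde v_{2i}\le\min\{1/9,\;10D_i/9\}.$$
Since $\kappa\le2$, we get $q\le\kappa s_i<1/2$. Then (4) gives $\kappa s_i\ge2q\sqrt{1-q}\,|z|\ge\sqrt\kappa\,q|z|$, that is, $|m_i|\le s_i$. Both conclusions follow. ∎

### 3.2 Lower Bound for the Stationary Points

Define the in-sample loss of $\mathcal Q$ by
$$\ell(\mathcal Q)=\mathbb E_{w'\sim\mathcal Q}\|X(w'-w)\|^2=\|X(m-w)\|^2+D .$$

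**Theorem 1.** *Assume (9) and (13). Call a stationary point eligible if $\ell(\mathcal Q)\le kL^2$. If $H=I$, call every stationary point eligible.*

*(a) Let $w$ be any vector with at most $2k$ non-zero entries. With probability tending to one, every eligible stationary point has at least $(1-o(1))N$ indices $i$ such that*
$$w_i=0,\qquad|\eta_i|\le1,\qquad|m_i|\ge(1-o(1))\tau .$$

*(b) Let $w$ be drawn from the prior. Any estimator that, with probability tending to one, is the mean of an eligible stationary point satisfies*
$$\mathbb E\|m-w\|^2\ge B+(1-o(1))N\tau^2 .$$
*If $L\ll v_s\ll L^3$, the right-hand side is $(4-o(1))B$.*

Since $B=O(kL)$, an ineligible point has in-sample loss at least a constant times $LB$.

*Proof.* Fix $\theta\in(0,1/2)$ and let
$$T=\{i:\;w_i=0,\;\;\tau+2\theta/\tau\le|r_i|\le\tau+1/(\theta\tau)\}.$$
By (10), $\mathbb E|T|\sim(e^{-2\theta}-e^{-1/\theta})N\to\infty$. For distinct zero coefficients, $r_i$ and $r_j$ are jointly normal with unit variances and correlation at most $\delta$ in absolute value. On $[-2\tau,2\tau]^2$ their joint density is $1+O(\delta\tau^2)=1+o(1)$ times the product density. By Chebyshev's inequality, $|T|/\mathbb E|T|\to1$ in probability. For $i\in T$ we have $|\eta_i|\le\omega_1(r_i)|r_i|=O(1/\tau)$.

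The rest of the argument is deterministic, so it covers all eligible points at once. Let $u=m-w$ and $e=(H-I)u$. Then
$$m_i+g_i=r_i-e_i.\tag{16}$$
We claim that $|e_i|\le\theta/\tau$ for all but $o(N)$ indices in $T$. If $H=I$, then $e=0$.

Otherwise put $R=kL^2$, so that $\|Xu\|^2\le R$ and $D\le R$. Take $J$ from Lemma 3. Write $u=u'+u''$, where $u'$ is the restriction of $u$ to $J\cup\operatorname{supp}w$. Then $\|u''\|_\infty\le1$ and $\|u''\|_1\le2R$.

The extreme points of $\{\|a\|_\infty\le1,\ \|a\|_1\le\lceil2R\rceil\}$ have entries in $\{0,\pm1\}$, at most $3R$ of them non-zero. So $u''$ is a convex combination of such vectors, a device also used in [13]. Applying (13) to each of them gives
$$\|Xu''\|\le C\sqrt R,\qquad\|((H-I)u'')_T\|\le\delta\sqrt{3R}.$$
Consequently $\|Xu'\|\le C\sqrt R$. The support of $u'$ together with $T$ has at most $20R+Ck\le30R$ elements. So (13) also gives $\|u'\|\le C\sqrt R$ and $\|((H-I)u')_T\|\le C\delta\sqrt R$.

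Thus $\|e_T\|^2\le C\delta^2R$. The number of $i\in T$ with $|e_i|>\theta/\tau$ is at most
$$C\delta^2R\tau^2/\theta^2=o(k/L)=o(N),$$
as claimed.

For the other indices in $T$, (16) gives $|m_i+g_i|\ge\tau+\theta/\tau$. Lemmas 1 and 2 then give $|m_i|\ge(1-o(1))\tau$. Letting $\theta\to0$ slowly proves (a), uniformly in $w$.

Under the prior, $w$ has at most $2k$ non-zero entries with probability tending to one. By (a), $\|m-\eta\|^2\ge(1-o(1))N\tau^2$ with probability tending to one. Part (b) follows from (7) and (12). ∎

### 3.3 Tightness of the Bound

**Theorem 2.** *Assume (9), let $H=I$ and let $w$ be drawn from the prior. There is a rule that always returns a stationary point and has risk at most $B+(1+o(1))N\tau^2$. In particular, if $L\ll v_s\ll L^3$, the smallest risk among such rules is $(4+o(1))B$.*

*Proof.* The coordinates decouple, so we drop the index. For $b\in[2\varepsilon,1]$, let $h(b)$ be the unique solution of $h+(1-b)\mu(h,b)=r$. The function $F(b)=(b+\varepsilon)\,s(h(b),b)$ is continuous. Choose the parameters as follows.

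- If $F(1)\le1$, take $b=1$ and $\tilde v_2=1/s-1\ge\varepsilon$. Then $c=s=1/v_2$.
- If $F(1)>1$, take $\tilde v_2=\varepsilon$. Let $b$ be the largest solution of $F(b)=1$, or $b=2\varepsilon$ if there is none. Then $s\ge1/(b+\varepsilon)\ge c$ and $v_2=b+\varepsilon=\max(3\varepsilon,1/s)$.

In both cases set $h=h(b)$ and $\tilde v_1=v_2\mu-h$. Then $m=(r+\tilde v_1)/(1+\tilde v_2)=\mu$, so the point is stationary. Both $m$ and $\eta$ lie between $0$ and $r$, and $m=\eta$ when $F(1)\le1$.

Fix $\theta>0$. If $|r|\le\tau-\theta/\tau$, then $s(r,1)\le\omega_1(r)(1+r^2)\le e^{-\theta+o(1)}$, so $F(1)\le1$. If $|r|\ge\tau_+$, then (9) and (11) give $F(1)\le(1+\varepsilon)(1+L^{-7})/\kappa_1\le1$. By (10), the remaining values of $r$ have probability at most
$$2\bar\Phi(\tau-\theta/\tau)+2p_s\psi(0)(\tau_+-\tau+\theta/\tau)=(e^\theta+o(1))N/d .$$
For these values $|m-\eta|\le\tau_+\sim\tau$. Apply (7) and let $\theta\to0$. ∎

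For $H=I$ the whole excess risk is due to (2), because unconstrained EP is exact. The next result shows that removing (2) also helps for some designs with $n\ll d$.

**Proposition 3.** *Assume (9), $k\le\sqrt d$ and $\gamma:=\max_{i\ne j}|H_{ij}|\le1/(kL^{14})$. Let $w$ be drawn from the prior. With probability tending to one, unconstrained EP has a fixed point with $\|m-\eta\|^2=o(k)$.*

These designs satisfy (13), so their eligible constrained points have $\|m-\eta\|^2\ge(1-o(1))N\tau^2\ge k/C$. For random spherical columns, $\Pr(|H_{ij}|>x)\le2e^{-nx^2/2}$, so $n\ge k^2L^{30}$ suffices.

*Proof.* Put $q_i^*=q_1(r_i)$. Markov's inequality and a union bound, with $d\le e^{2L}$, show that with probability tending to one
$$\textstyle\sum_iq_i^*\le kL,\qquad\|w\|_1\le kL^2,\qquad\max_i|r_i|\le3L^2 .$$
Let $\bar r=X^Ty$. Then $|\bar r_i-r_i|\le\gamma\|w\|_1\le L^{-8}$.

Consider the box $|h_i-\bar r_i|\le L^{-8}$, $|b_i-1|\le L^{-8}$. On it, $\log\omega$ differs from $\log\omega_1(r_i)$ by $O(L^{-4})$. Hence (4) gives
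$$|\mu_i-\eta_i|\le CL^{-2}q_i^*,\qquad|\mu_i|+s_i\le CL^4q_i^*.$$
With $S=\operatorname{diag}(s_i)$, it follows that $\|\mu-\eta\|^2=o(k)$ and $\|\mu\|_1+\operatorname{tr}S\le CkL^5$.

Put $A=S^{-1}+H-\operatorname{diag}b$. We have
$$\|S^{1/2}(H-\operatorname{diag}b)S^{1/2}\|\le\gamma\operatorname{tr}S+L^{-8}\max_is_i\le1/2,$$
so $A\succeq S^{-1}/2$. Let $a_i$ be column $i$ of $H$ without its $i$th entry, and let $A_{-i}$ be $A$ without row and column $i$. Define
$$b_i'=1-a_i^TA_{-i}^{-1}a_i,\qquad h'=\bar r-(H-\operatorname{diag}b')\mu .$$
Then $0\le1-b_i'\le2\gamma^2\operatorname{tr}S$ and $|h_i'-\bar r_i|\le\gamma\|\mu\|_1+(1-b_i')|\mu_i|$. Both bounds are at most $L^{-8}$. By Brouwer's theorem, the map $(h,b)\mapsto(h',b')$ has a fixed point in the box.

At this point set $\tilde v_{2i}=1/s_i-b_i$ and $\tilde v_{1i}=\mu_i/s_i-h_i$. Then $\Sigma=A^{-1}$, and the Schur complement formula gives $c_i=s_i$. Also $A\mu=\tilde v_1+\bar r$, so $m=\mu$. ∎

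### 3.4 Lower Bound for the Iterates

Theorem 2 selects a favourable stationary point, which PC-EP need not find. In this section we do not assume (9). Let $m^{(t)}$ be the mean of $\mathcal Q$ after the $t$th inner maximization, which is solved exactly.

**Theorem 4.** *Let $H=I$, $p_s\le1/2$ and $v_s/L\to\infty$, and put $\Lambda=\log(v_s/\rho^2)$. Start PC-EP at a deterministic feasible point with $\max_i|v_{1i}|\to0$ and $\Lambda\max_iv_{2i}\to0$. If $w$ is drawn from the prior, then*
$$\mathbb E\inf_{t\ge1}\|m^{(t)}-\eta\|^2\ge(c_0-o(1))(1-p_s)\,d,\qquad c_0=2\varphi(2)-\bar\Phi(2)+\tfrac12e^{-2}>0.152 .$$
*Hence the risk is at least $B+(c_0-o(1))(1-p_s)d$ for every stopping rule.*

If $3\varepsilon\le1/v_s$, the hypothesis covers both the slab, $(v_{1i},v_{2i})=(0,1/v_s)$, and the flattest feasible start, $(0,3\varepsilon)$.

*Proof.* The assumptions imply $\Lambda\to\infty$, $v_s/\Lambda\to\infty$ and $\varepsilon\Lambda\to0$. The odds in (4) can be written as
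$$\omega=\kappa^{-1/2}e^{(z^2-\Lambda)/2}.\tag{17}$$
Consider one coordinate with fixed $r>2$. Fix $\lambda\in(0,1)$ and $\theta>0$ such that $\lambda(r-\lambda-3\theta)>1$. For large $\Lambda$ the starting point lies in
$$\mathcal V=\{|v_1|\le\theta,\;\;3\varepsilon\le v_2\le\lambda^2/\Lambda\}.$$
We show that an iteration started in $\mathcal V$ ends in $\mathcal V$ and has $m\ge r-\lambda-3\theta$. All estimates are uniform over $\mathcal V$.

As a candidate for the inner maximizer, take $\tilde v_2=\varepsilon$, $b=v_2-\varepsilon$ and $\tilde v_1=v_1-h$, where $h$ is the unique solution of
$$h+(1+\varepsilon)\mu(h,b)=r+v_1 .$$
Then $m=\mu$, $h>0$, $\mu\le r+\theta$ and $\kappa\le(\lambda^2+o(1))/\Lambda$.

If $h\ge\lambda+\theta$, then $z^2\ge\Lambda$, so $q\ge1/2$ by (17). This gives $\mu\ge h/(2\kappa)\to\infty$, which is impossible. So $h<\lambda+\theta$, and
$$\mu\ge r-\lambda-3\theta>1/\lambda.\tag{18}$$

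We claim that $s\ge\Lambda/\lambda^2$. Suppose not. From $s=q/\kappa+\mu^2/\omega$ and (18) we get, in turn,
$$\omega>1/\Lambda,\qquad q>1/(2\Lambda),\qquad\kappa>\lambda^2/(2\Lambda^2).$$
By (17), $z^2=\Lambda+2\log\omega+\log\kappa\ge(1-o(1))\Lambda$. Therefore $q=\mu\sqrt\kappa/z\le(1+o(1))\mu\lambda/\Lambda$, and
$$s\ge\mu^2(1-q)/q\ge(1-o(1))\,\mu\Lambda/\lambda>\Lambda/\lambda^2 .$$
This contradiction proves the claim.

In particular $s>c=1/(1+\varepsilon)$. So (5) holds and the candidate is the maximizer. The update (6) gives $v_2=\max(3\varepsilon,1/s)\le\lambda^2/\Lambda$ and $|v_1|=\mu v_2\le\theta$. Thus $\mathcal V$ is invariant.

Let $\theta\to0$ and then $\lambda\downarrow(r-\sqrt{r^2-4})/2$. We obtain
$$\liminf\;\inf_{t\ge1}m^{(t)}\ge j(r):=\frac{r+\sqrt{r^2-4}}2 .$$
The case $r<-2$ is symmetric. By (17), $\mu(r,1)\to0$ for fixed $r$. A zero coefficient has $r\sim\mathcal N(0,1)$, so by Fatou's lemma it contributes at least $2\int_2^\infty j^2\varphi-o(1)$ in expectation.

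Finally, $2j(r)^2=r^2-2+r\sqrt{r^2-4}$, and
$$\int_2^\infty(r^2-2)\varphi(r)\,dr=2\varphi(2)-\bar\Phi(2),\qquad\int_2^\infty r\sqrt{r^2-4}\,\varphi(r)\,dr=\tfrac12e^{-2}.$$
The statement about the risk follows from (7). ∎

The value $j(r)$ is the positive local minimizer of $\frac12(r-m)^2+\log|m|$, the normal–Jeffreys criterion [10]. It involves neither $p_s$ nor $v_s$.

## 4 Examples

**Strong signals.** For fixed coefficient vectors the gap can be unbounded. Assume (9) with $H=I$ and $v_s=L$. Let $w$ have at most $k$ non-zero entries, each with $3\sqrt L\le|w_i|\le L$. By Theorem 1(a), with probability tending to one, every stationary point has
$$\|m-w\|^2\ge(1-o(1))N\tau^2\sim\frac4{e\sqrt\pi}\,k\log(d/k).$$

By contrast, the posterior mean has risk $O(k)$. To see this, let $\tau_1\sim\tau$ solve $\omega_1(\tau_1)=1$. A zero coefficient contributes at most
$$\rho\int r^2\min(\omega_1,1/\omega_1)\,\psi\,dr\le\rho\,\psi(0)\int r^2e^{-\tau_1||r|-\tau_1|/4}\,dr=O(p_s).$$
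A non-zero coefficient has $|\eta_i-r_i|\le(1-q_1(r_i))|r_i|+|r_i|/v_s$ and $\Pr(|r_i|<\tau_+)\le e^{-L}$. By (11), it contributes $O(1)$.

**Fixed hyperparameters.** In the original units, take $p_s=0.2$ and $v_s=1$, as in the experiments of [4], with an orthonormal design. Fix any $\varepsilon$ and any feasible starting point, and let $\sigma\to0$. Rescaling multiplies $v_s$, $v_1$ and $v_2$ by $\sigma^{-2}$, $\sigma$ and $\sigma^2$, so Theorem 4 applies. Since $(1-q_1)\psi\le\min(\psi,\varphi/\rho)$, (8) gives $B\sim k$. The risk of PC-EP is therefore eventually more than $1.6$ times the Bayes risk.

**Wide designs.** PC-EP can produce approximations with large in-sample loss. Suppose that $XX^T\succeq3I$, as for a unit-norm tight frame with $d\ge3n$, and start at $v_{2i}=3\varepsilon$. Take $\tilde v_{2i}=2\varepsilon$ and $b_i=\varepsilon$, and maximize over $\tilde v_1$, which matches the means. Woodbury's formula gives
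$$c_i=\frac{1-x_i^T(XX^T+2\varepsilon I)^{-1}x_i}{2\varepsilon}\ge\frac1{3\varepsilon}.$$
By (4), $s(h,\varepsilon)$ is bounded uniformly over $h$ and $\varepsilon\le1/v_s$. So if $\varepsilon$ is small enough in terms of $p_s$ and $v_s$, then (5) holds and (6) returns $v_{2i}=3\varepsilon$. The variances never change, and $\ell(\mathcal Q)\ge D\ge3n/(3+2\varepsilon)$ at every iteration.

## 5 Conclusions

The positivity constraints of PC-EP have a statistical cost that a better optimizer cannot remove. For orthonormal designs under (9) with $L\ll v_s\ll L^3$, the best choice of stationary point has asymptotically four times the Bayes risk. From a diffuse starting point, PC-EP itself has risk of order $d$, the same order as least squares. In this setting, reaching the Bayes risk requires changing the constraints or the energy.

Two cases are not settled here. For non-orthogonal designs, Theorem 1 does not bound the error of the mean at stationary points with in-sample loss above $kL^2$. Theorem 4 does not cover non-orthogonal designs or concentrated starting points.
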